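# Relay Private Messages in K-User Deterministic Relay Networks: An Exact Reduction for Two-Phase Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a deterministic network in which $K$ users communicate through a relay that also exchanges private messages with each of them. Zewail, Mohasseb, Nafie and El Gamal found the capacity region for $K=3$ by reserving signal levels for the relay's messages and solving the reduced network that remains. They conjectured that this procedure works for every $K$. We prove the conjecture for two-phase codes, linear or not, for all $K$, all uplink and downlink gains, and arbitrary unicast or multicast traffic among the users. The converse turns any code for the full network into a code for the reduced one. For two-phase codes on the real Gaussian network with signal-to-noise ratios at least one, the same reduction holds within $O(K\log K)$ bits per message. For fully adaptive codes on the deterministic network, we prove that it is exact under an explicit condition, which always holds for equal gains. Without that condition, we obtain a different exact reduction that uses two additional users.

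## I. Introduction

The linear deterministic model [1] replaces a wireless link by a stack of noiseless signal levels. It has led to exact capacity regions for several networks in which users communicate only through a relay. In [2], the cut-set bound was shown to be tight for any number of bidirectional pairs. In [3], a single sided genie bound and detour schemes were introduced to handle richer traffic. Three users with all private messages were treated in [4], and four users in [5].

A base station also has traffic of its own. In [6], Zewail, Mohasseb, Nafie and El Gamal considered three users and a relay that exchanges private messages with each of them. Their scheme assigns dedicated levels to these messages, which leaves an ordinary relay network with smaller, non-reciprocal gains. They conjectured that, for any $K$, this procedure yields the capacity with relay messages from the capacity without them. They verified the case $K=4$ in [7].

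In [6] and [7], optimality follows by matching an explicit list of genie-aided inequalities. No complete list is known for general $K$. Moreover, a code may mix the relay's messages with the users' messages on every level. Setting the relay's messages to constants then need not free any downlink level, as Section VII illustrates.

In this work, we prove the conjecture for every $K$ for codes with an uplink phase followed by a downlink phase, which is how the network of [6] is described. The proof needs no description of either capacity region. In the uplink, we fix the relay's messages and hash the received vector in a way that respects the order of the gains. In the downlink, we let the relay *choose* its messages so that its codeword falls in a subspace with a short description. We then extend the reduction to two-phase codes on Gaussian networks, with a gap independent of the gains. We also extend it to adaptive codes on the deterministic network, under a condition on the gains and relay rates.

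The closest result we know for an arbitrary number of users comes from index coding: side information lying on no directed cycle is useless [8]. That result concerns one broadcast link heard equally by all receivers, with no uplink. Our tools include linear hashing of sums [9], simulation by random binning [10], and parallel copies of a code [11]. The passage between Gaussian and finite-field networks is in the spirit of [12].

Section II states the results, and Section III gives the achievability scheme. Section IV proves the converse for two-phase codes. Sections V and VI treat adaptive codes and Gaussian networks. Section VII gives an example, and Section VIII concludes.

## II. The Main Result

There are $K\ge2$ users and one relay. Each *user message* $W_e$, of rate $R_e$, originates at one user and is wanted by a nonempty set of other users. In addition, user $i$ sends a message $A_i$ of rate $r_i$ to the relay, and the relay sends a message $B_i$ of rate $s_i$ to user $i$. All messages are independent and uniform.

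User $i$ has a real uplink gain $u_i\ge0$ and a real downlink gain $d_i\ge0$. Rates and gains are in bits unless stated otherwise. Fix a prime $p$. In a block of duration $N$:

- User $i$ sends $\lfloor Nu_i/\log p\rfloor$ symbols of $\mathbb F_p$. The relay receives the sum of the users' vectors, each padded with zeros at its end.
- The relay sends a vector, and user $i$ receives its first $\lfloor Nd_i/\log p\rfloor$ symbols.

For $p=2$, integer gains and $N=1$, this is the channel of [1], [6].

A *two-phase code* has one uplink block followed by one downlink block, each of duration $N$. An *adaptive code* has any number of full-duplex blocks, with integer durations summing to $N$. Each node's input may then depend on its messages and on everything it received in earlier blocks. Encoders and decoders are arbitrary functions, and rates are normalized by $N$. A tuple is achievable if it is the limit of the rates of codes with $N\to\infty$ and average error probability tending to zero.

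Two-phase codes achieve everything that linear adaptive codes achieve, including the detour schemes of [3], [5]–[7]. In a linear code, the part of a user's input that depends on its past outputs is known to the relay, which can add that part itself.

Write $\mathcal C_p(u,d)$ and $\mathcal A_p(u,d)$ for the regions of achievable $(R,r,s)$ under two-phase and adaptive codes. A superscript $0$ denotes the region of rates $R$ when there are no relay messages. Define the *reduced gains*

$$
u_i'=\min_{j:\,u_j\ge u_i}\Big(u_j-\sum_{k:\,u_k\le u_j}r_k\Big),\qquad
d_i'=\min_{j:\,d_j\ge d_i}\Big(d_j-\sum_{k:\,d_k\le d_j}s_k\Big). \tag{1}
$$

If $u_1\le\dots\le u_K$, then $u_i'=\min_{j\ge i}(u_j-r_1-\dots-r_j)$. For $K=3$, this is the reduction of [6].

**Theorem 1.** *For two-phase codes, every $K$, every prime $p$ and all gains,*

$$
(R,r,s)\in\mathcal C_p(u,d)\iff u',d'\ge0\ \text{ and }\ R\in\mathcal C_p^0(u',d').
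$$

For adaptive codes, also define

$$
u_i''=\min\Big\{u_i,\ u_{\max}-\sum_kr_k\Big\},\qquad d_i''=\min\Big\{d_i,\ d_{\max}-\sum_ks_k\Big\}.
$$

**Theorem 2.** *For adaptive codes, the following hold.*

*(a) If $u',d'\ge0$ and $R\in\mathcal A_p^0(u',d')$, then $(R,r,s)\in\mathcal A_p(u,d)$.*

*(b) If $(R,r,s)\in\mathcal A_p(u,d)$, then $u',d'\ge0$ and $R\in\mathcal A_p^0(u'',d'')$. Hence the reduction (1) is exact whenever $u'=u''$ and $d'=d''$.*

*(c) For all gains, $\mathcal A_p(u,d)$ equals the adaptive capacity region of an explicit $(K+2)$-user network without relay messages.*

With the users sorted by uplink gain, $u'=u''$ holds if, for each $k$, either $r_1+\dots+r_k=0$ or

$$r_{k+1}+\dots+r_K\ge u_K-u_k.$$

The downlink condition is analogous. This covers equal gains. It also covers arbitrary gains when the stronger users' relay traffic fills the levels that the weaker users cannot reach.

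The Gaussian network is

$$
Y_0=\sum_i2^{u_i}X_i+Z_0,\qquad Y_i=2^{d_i}X_0+Z_i,
$$

where node $0$ is the relay and the noises are independent, real and standard normal. Every codeword of length $N$ has energy at most $N$. Let $\mathcal G(u,d)$ and $\mathcal G^0(u,d)$ be its two-phase regions with and without relay messages. Scalars are added to vectors entrywise, and $x^+=\max(x,0)$.

**Theorem 3.** *Let $u,d\ge0$ and $\kappa=2K\log K+9K$. If $(R,r,s)$ lies in one of the two sets*

$$
\mathcal G(u,d)\qquad\text{and}\qquad\{(R,r,s):\ u',d'\ge0,\ R\in\mathcal G^0(u',d')\},
$$

*then $\big((R-2\kappa)^+,(r-\kappa)^+,(s-\kappa)^+\big)$ lies in the other.*

## III. Achievability

Call the number of symbols available to a user in a block its *length*. Suppose that several uplink blocks have lengths that are nondecreasing in the same order of the users. Concatenate them, and sort the coordinates by the weakest user that can reach them. The result is one block in which each user's lengths have been added. The same holds in the downlink. We call this operation *stacking*.

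Sort the users by uplink gain, and take a code for the reduced network. For each $k$, add $Nr_k/\log p$ coordinates that are accessible to users $k,\dots,K$ and carry $A_k$ uncoded. After stacking, user $i$ needs the gain

$$u_i'+r_1+\dots+r_i\le u_i .$$

The downlink is treated in the same way, using its own order of the users.

This is the procedure of [6], and it proves the direct part of Theorem 1. Applied to each block, it also proves Theorem 2(a). Rounding is negligible, because a large fixed number of parallel copies makes every block long.

## IV. An Upper Bound Based on Code Conversion

In this section and the next, logarithms, entropies, rates and gains are in $p$-ary units. We use common randomness freely. It is fixed at the end to a value that does not increase the average error probability.

### A. The Uplink Phase

Let the lengths be $\ell_1\le\dots\le\ell_K$, and put $\ell_0=0$. Let $V$ be the received sum, and let $V_{>k}$ consist of its entries after position $\ell_k$. Only users $k+1,\dots,K$ contribute to $V_{>k}$.

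**Lemma 1.** *Suppose that the relay knows a random set $\mathcal L$ of vectors such that*

$$
\mathbb E\,\big|\{v\in\mathcal L:\ v_{>k}=V_{>k}\}\big|\le p^{\lambda_k}\qquad(1\le k\le K),
$$

*where $-1\le\lambda_1\le\dots\le\lambda_K$. For every integer $g\ge1$, the lengths $L_k=\lceil\lambda_k\rceil+g$ allow the relay to recover $V$ with error probability at most $\Pr(V\notin\mathcal L)+Kp^{-g}$.*

**Proof.** Put $L_0=0$. Choose independent uniform matrices $G_k$ with $L_k-L_{k-1}$ rows, and let the $k$th segment of the new uplink carry $G_kV_{>k-1}$. By linearity, each user can send its own contribution to this segment. User $i$ contributes only to segments $1,\dots,i$, so it needs length $L_i$.

The relay looks for the unique member of $\mathcal L$ that agrees with all segments. Given $v\ne V$, let $k\ge1$ be the least index with $v_{>k}=V_{>k}$. Then $v_{>j-1}\ne V_{>j-1}$ for every $j\le k$, so $v$ agrees with all segments with probability $p^{-L_k}$. The expected number of false candidates is therefore at most $\sum_kp^{\lambda_k-L_k}\le Kp^{-g}$. ∎

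### B. The Downlink Phase

Suppose that all nodes know an affine subspace $\Lambda$ containing the relay's vector $y$. Call a coordinate *free* if, on $\Lambda$, it is not determined by the preceding coordinates. If the relay sends only the free coordinates, in order, then

$$
\text{the first $m$ entries of $y$ are determined by the first $\dim\pi_m(\Lambda)$ symbols sent,} \tag{2}
$$

where $\pi_m$ is the projection onto the first $m$ coordinates.

Now sort the users by their downlink lengths $m_1\le\dots\le m_K$. Write $y_{\le k}$ for the first $m_k$ entries of $y$, with $y_{\le0}$ empty. Let $p^{S_k}$ be the number of values of $(B_1,\dots,B_k)$.

**Lemma 2.** *Consider a two-phase code with error probability $\epsilon\le1/2$, and let $g\ge1$ be an integer. A relay that knows $V$ can deliver all user messages with downlink lengths at most*

$$\min_{j\ge k}(m_j-S_j)+g+1\qquad(1\le k\le K)$$

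*and error probability at most $6\epsilon+17Kp^{1-g}$.*

**Proof.** Given $(W,A)$, the decoders of users $1,\dots,k$ have at most $p^{m_k}$ joint outputs. Since $\epsilon\le1/2$, we have $S_k\le m_k+1$.

Put $c_0=0$ and $c_k=(\lfloor S_k\rfloor-g)^+$. Choose independent uniform matrices $M_k$ and vectors $z_k$, each with $c_k-c_{k-1}$ rows, and set

$$
\Lambda=\{y:\ M_ky_{\le k}=z_k\text{ for all }k\}.
$$

Each $y$ lies in $\Lambda$ with probability $p^{-c_K}$. If $k$ is the largest index with $y_{\le k}=\tilde y_{\le k}$, then

$$
\Pr(y\in\Lambda,\ \tilde y\in\Lambda)=p^{-2c_K+c_k}. \tag{3}
$$

Let $y(b)$ be the original downlink codeword for the received $V$ and for $B=b$. The new relay chooses $b$ uniformly among the values with $y(b)\in\Lambda$, and declares an error if there is none. It sends the free coordinates of $y(b)$. Each user reconstructs its original output and applies its original decoder.

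*Lengths.* Pad the rows of $M_1,\dots,M_K$ with zeros and expose them in order. The probability that they are linearly dependent is at most

$$\sum_{k:\,c_k>0}p^{c_k-m_k}\le Kp^{1-g}.$$

If they are independent, then for every $j\ge k$,

$$
\dim\pi_{m_k}(\Lambda)\le\dim\pi_{m_j}(\Lambda)\le m_j-c_j\le m_j-S_j+g+1 .
$$

The stated lengths now follow from (2).

*Errors.* Fix $(W,A)$, and hence $V$. Call $b$ *good* if every user decodes correctly in the original code when $B=b$. Let $\beta$ be the fraction of bad values, so that $\mathbb E\beta\le\epsilon$. Let $\Gamma$ and $\Gamma'$ count the good and the bad values with $y(b)\in\Lambda$. With $\mu=p^{S_K-c_K}$, their means over $\Lambda$ are $(1-\beta)\mu$ and $\beta\mu$.

Suppose that $b$ and $\tilde b$ are good and $y(b)_{\le k}=y(\tilde b)_{\le k}$. Users $1,\dots,k$ then have the same outputs and the same side information in both cases. Thus $b$ and $\tilde b$ agree in their first $k$ components, and there are at most $p^{2S_K-S_k}$ such ordered pairs. By (3), pairs with $c_k=0$ have zero covariance. Therefore

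$$
\operatorname{Var}\Gamma\le\sum_{k:\,c_k>0}p^{2S_K-S_k}\,p^{-2c_K+c_k}\le K\mu^2p^{-g}.
$$

The event $\beta>1/2$ has probability at most $2\epsilon$. When $\beta\le1/2$, Chebyshev's inequality gives $\Pr(\Gamma<\mu/4)\le16Kp^{-g}$. When $\Gamma\ge\mu/4$, the relay chooses a bad value with probability at most $4\Gamma'/\mu$, whose overall mean is at most $4\epsilon$. Adding these terms and the probability of dependent rows proves the lemma. ∎

The relay does not need to know which values are good. This matters because it generally cannot decode the user messages.

### C. Trading Gains for Rates

**Lemma 3.** *If $x\in\mathcal C_p(u,d)$ and $\gamma>0$, then $(x-\gamma)^+\in\mathcal C_p\big((u-\gamma)^+,(d-\gamma)^+\big)$.*

**Proof.** The *links of a message* are the uplink of its source and the downlinks of its destinations, whenever these nodes are users. By the cut-set bound, its rate is at most the gain of each of its links.

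For a link of gain $n$, put $\theta(n)=\min(1,\gamma/n)$, with $\theta(0)=1$. Take $L$ copies of a code, indexed by $j=0,\dots,L-1$. In copy $j$, switch off every link with $\theta(n)>j/L$. Fix all messages that have a switched-off link, at values that do not increase the error probability. A user whose uplink is off would now send a constant, which the relay can supply itself. A user whose downlink is off has nothing to decode.

Each copy preserves the order of the gains, so the copies can be stacked. A link of gain $n$ then needs average gain at most $n(1-\theta(n))=(n-\gamma)^+$. If the weakest link of a message has gain $n$, that message is absent from a fraction at most $\theta(n)+1/L$ of the copies. Its rate therefore falls by at most $\gamma+n/L$. Let $N\to\infty$ and then $L\to\infty$. ∎

### D. Proof of the Converse of Theorem 1

Take a sequence of codes achieving $(R,r,s)$, with error probabilities $\epsilon\to0$. Since $B$ is independent of $(A,V)$, there is a decoder $\phi$, depending on $V$ alone, with $\Pr(\phi(V)\ne A)\le\epsilon$.

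Treat $A$ as common randomness, and put $\mathcal L=\phi^{-1}(A)$. Sort the users by uplink gain, and let $p^{Q_j}$ be the number of values of $(A_1,\dots,A_j)$. Given all other messages, $V$ takes at most $p^{\ell_j}$ values. Hence $Q_j\le\ell_j+1$ once $\epsilon\le1/2$. Together with $S_j\le m_j+1$, this gives $u',d'\ge0$ in the limit.

The tuple $(A_1,\dots,A_j)$ is uniform and independent of $(V_{>j},A_{j+1},\dots,A_K)$. Condition on the latter. There are $p^{\ell_j}$ vectors $v$ with $v_{>j}=V_{>j}$, and each satisfies $\phi(v)=A$ with probability at most $p^{-Q_j}$. Also, $v_{>k}=V_{>k}$ implies $v_{>j}=V_{>j}$ for all $j\ge k$. Thus Lemma 1 applies with

$$\lambda_k=\min_{j\ge k}(\ell_j-Q_j).$$

Use Lemma 1 to deliver $V$ to the relay and Lemma 2 for the downlink, with $g=\lceil\sqrt N\rceil$. Then fix $A$ and all other randomness. The resulting code has no relay messages, and its error probability is at most $7\epsilon+18Kp^{1-g}\to0$. Its lengths are at most $Nu_i'+o(N)$ and $Nd_i'+o(N)$.

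Therefore $R\in\mathcal C_p^0(u'+\gamma,d'+\gamma)$ for every $\gamma>0$. By Lemma 3 and closedness of the region, $R\in\mathcal C_p^0(u',d')$. ∎

## V. Adaptive Codes

### A. Proof of Theorem 2(b)

We begin with cut-set bounds. Given all messages other than $A_1,\dots,A_j$, in uplink order, the received entries beyond the reach of user $j$ are determined by the past. Fano's inequality then gives $u'\ge0$. Conditioning on $(W,A)$ similarly gives $d'\ge0$.

Each $R_e$ is at most the gain of each link of $W_e$. Given $B$ and the other user messages, the uplink outputs allow decoding of $A$ and then of $W_e$. Given $A$ and the other user messages, the downlink inputs allow decoding of $W_e$ and then of $B$. Hence

$$R_e\le u_{\max}-\sum_kr_k,\qquad R_e\le d_{\max}-\sum_ks_k.$$

If either right side is zero, then $R=0$ and we are done. We may therefore assume that every link of positive gain keeps a positive gain in $(u'',d'')$. We also fix all user messages of zero limiting rate.

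*Entropy bounds.* Take an adaptive code with $\tau$ blocks. In block $t$, let $V_t$ and $Y_t$ be the vectors received and sent by the relay, and let $m_t$ be the length of $Y_t$. Put $T_t=(V_1,Y_1,\dots,V_t,Y_t)$.

The vector $V_t$ is a function of $(W,A,T_{t-1})$, and $Y_t$ is a function of $(B,T_{t-1})$. Each value of $T_t$ thus imposes separate conditions on $(W,A)$ and on $B$, so these are independent given $T_t$. Define

$$h_t=H(V_t\mid T_{t-1},A),\qquad f_t=H(Y_t\mid T_{t-1}).$$

This conditional independence and Fano's inequality give

$$
N\sum_kr_k-o(N)\le I(A;T_\tau)=\sum_tI(A;V_t\mid T_{t-1})\le Nu_{\max}-\sum_th_t, \tag{4}
$$

$$
N\sum_ks_k-o(N)\le H(T_\tau\mid W,A)=\sum_tf_t. \tag{5}
$$

*Simulation.* Fix $\gamma>0$. We simulate $L$ independent copies of the code, with $A$ as common randomness. The relay no longer holds $B$. It draws $Y_t$ from its conditional law given $T_{t-1}$, which preserves the joint law of $(W,A,T_\tau)$. Bold letters denote vectors stacked over the copies.

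In the uplink of block $t$, apply Lemma 1 with $g=\lceil\sqrt L\rceil$ and with $\mathcal L$ the conditionally typical set of $\mathbf V_t$, which has size at most $p^{L(h_t+\gamma)}$. If user $i$ originally had length $\ell_{t,i}$, it now needs

$$L\min(\ell_{t,i},\,h_t+\gamma)+o(L).$$

Users of zero uplink gain remain silent.

For the downlink we use the leftover hash lemma [13]. It states that if every value of a random vector $Y$ has probability at most $p^{-k}$, and $M$ is an independent uniform matrix with $c$ rows, then $(M,MY)$ is within $\frac12p^{(c-k)/2}$ of uniform in total variation.

Choose $M$ with $\lfloor L(f_t-\gamma)^+\rfloor$ rows. After discarding atypical sequences, the lemma shows that $M\mathbf Y_t$ is asymptotically uniform and independent of $M$ and the history. We may therefore choose a uniform vector $z$ as common randomness, and let the relay draw $\mathbf Y_t$ conditioned on $M\mathbf Y_t=z$. Over the $\tau$ blocks, this changes the joint law by $o(1)$ in total variation as $L\to\infty$. The matrix $M$ has full row rank with probability tending to one. By (2), a user with original length $m_{t,i}$ needs

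$$L\min(m_{t,i},\,m_t-f_t+\gamma)+o(L).$$

Now sum over $t$, and use (4), (5) and $\tau\le N$. After division by $LN$, the total lengths are at most $u_i''+\gamma+o(1)$ and $d_i''+\gamma+o(1)$.

*Scheduling and errors.* The new lengths vary with $t$. To equalize them, start $J$ such simulations one block apart and stack the stages that occur together. This uses $J+\tau-1$ blocks, each containing every stage at most once. For $J\gg\tau$, the required gains approach the totals above.

Each simulated copy still fails with probability at most $\epsilon$. By Fano's inequality and Slepian–Wolf coding [14], a bin index of $O(L(1+\epsilon N))$ symbols per message corrects the $L$ estimates at every destination. The source sends this index through the relay.

Let $L\to\infty$, then $J\to\infty$, then $\gamma\to0$ and $N\to\infty$. All excess lengths lie on links of positive gain, so they are absorbed by lengthening the blocks by a factor $1+o(1)$. Hence $R\in\mathcal A_p^0(u'',d'')$. ∎

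### B. Proof of Theorem 2(c)

Put $n=u_{\max}+d_{\max}$. Add a *source user* with uplink gain $n$ and downlink gain $0$, and let it send every $B_i$. Add a *sink user* with uplink gain $0$ and downlink gain $n$, and let it want every $A_i$.

Given a code for the original network, the source user delivers $B$ to the relay on its exclusive levels, one codeword in advance. The relay forwards its estimate of $A$ on the sink's exclusive levels, one codeword later. These levels suffice because $\sum s_k\le d_{\max}$ and $\sum r_k\le u_{\max}$. The two extra periods are negligible over many codewords.

Conversely, take a code for the enlarged network. The source user hears nothing, so its input is a function of $B$, and a relay holding $B$ can add that input itself. The sink sends nothing and its output is known to the relay, so the relay can run its decoder. ∎

## VI. The Gaussian Network

**Lemma 4.** *For every $K$ and $n$, and every sufficiently large prime $p$, the following hold for all gains in $[0,n]$:*

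$$
\mathcal G(u,d)\subseteq\mathcal C_p(u+\kappa,d+\kappa),\qquad
\mathcal C_p\big((u-\kappa)^+,(d-\kappa)^+\big)\subseteq\mathcal G(u,d).
$$

The proof is in the appendix.

**Proof of Theorem 3.** Choose $p$ for $n=\max(u_{\max},d_{\max})$. The same prime serves all nonnegative reduced gains. By Lemmas 3 and 4, a tuple passes from $\mathcal G$ to $\mathcal C_p$ with the same gains, or back, after each rate is lowered by $\kappa$ and truncated at zero.

Suppose that $(R,r,s)\in\mathcal G(u,d)$. Lower all rates by $\kappa$ to pass to $\mathcal C_p$, and apply Theorem 1 to the lowered tuple. Lowering the user rates once more passes from $\mathcal C_p^0$ to $\mathcal G^0$ at that tuple's reduced gains.

Conversely, suppose that $u',d'\ge0$ and $R\in\mathcal G^0(u',d')$. Then $(R-\kappa)^+\in\mathcal C_p^0(u',d')$, so Theorem 1 gives $((R-\kappa)^+,r,s)\in\mathcal C_p(u,d)$. Lowering all rates by $\kappa$ passes to $\mathcal G(u,d)$. ∎

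## VII. Numerical Example

Take $p=2$, $u=(3,4,4)$ and $d=(2,3,3)$. The users exchange three bits $w_{12},w_{23},w_{31}$, where $w_{ij}$ goes from user $i$ to user $j$. User 1 also sends a bit $a$ to the relay and receives a bit $b$ from it. The reduced gains are $u'=(2,3,3)$ and $d'=(1,2,2)$.

Consider a code in which the relay receives

$$V=(w_{12},\ \ a+w_{23}+w_{31},\ \ a+w_{12}+w_{31},\ \ w_{23}+w_{31})$$

and sends

$$y=(b+w_{12},\ \ b+w_{31},\ \ w_{23}+w_{31}).$$

Every node can decode, although no level is dedicated to a relay message.

In the uplink, fixing $a=0$ makes the second and fourth entries equal. Deleting the second gives the gains $u'$. In the downlink, fixing $b$ leaves three independent bits and frees no level. Choosing $b=w_{12}$, in the manner of Lemma 2, gives

$$y=(0,\ \ w_{12}+w_{31},\ \ w_{23}+w_{31}).$$

Deleting the first entry gives the gains $d'$.

## VIII. Conclusions

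For two-phase codes on the deterministic network, dedicating levels to the relay's private messages is optimal for any number of users, as conjectured in [6]. Any capacity result for non-reciprocal networks without relay messages therefore extends to relay messages through the substitution (1). For two-phase codes on Gaussian networks with nonnegative gains, the substitution is accurate within $O(K\log K)$ bits per message.

For adaptive codes, we proved that the substitution is exact when $u'=u''$ and $d'=d''$, and gave an exact $(K+2)$-user reduction in every case. We have not settled whether (1) itself remains exact for nonlinear adaptive codes outside that condition. The difficulty is that the downlink conversion in Lemma 2 chooses $B$ after seeing the whole uplink output.

## Appendix: Proof of Lemma 4

All quantities are in bits. Users are sorted by the gains of the phase under discussion, and $u_0=d_0=0$. Converting between bit strings and field symbols costs $o(N)$.

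### 1) From a Gaussian code to a deterministic code

Round the gains up to integers. This costs at most one bit and cannot shrink $\mathcal G$.

We simulate noise by rejection sampling, as in [15]. Suppose that a sender knows $F\in[0,1)$, and a receiver must obtain $F$ plus normal noise of variance $\sigma^2$. All the required densities lie below an envelope of total mass $D=1+1/(\sigma\sqrt{2\pi})$. Using shared samples from the normalized envelope, the sender transmits the index of the first accepted sample. This index is geometric with mean $D$, whatever the value of $F$. Thus $N$ indices need at most $N\log(eD)+o(N)$ bits, with probability tending to one.

In the uplink, user $i$ writes each signal as

$$2^{u_i}X_i=2^{u_i}\lfloor X_i\rfloor+I_i+F_i,$$

with an integer $0\le I_i<2^{u_i}$ and $0\le F_i<1$. By the energy constraint, the $N$ values $\lfloor X_i\rfloor$ have a signed unary description of at most $4N$ bits. Each user sends this description, and its indices for $F_i$ with $\sigma^2=1/K$, on separate coordinates accessible to all users.

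Split the binary expansion of $I_i$ into digits of widths $u_k-u_{k-1}$, for $k\le i$, and pad each digit with $\lceil\log K\rceil$ zero bits. For each $k$, pack as many of these digits as fit into each field symbol. Field addition then gives all digit sums without overflow. For large $p$, packing wastes at most one bit per digit.

The relay obtains $\sum_iI_i$, and hence a signal with the law of $Y_0$. The additional gain is at most

$$1+K(\lceil\log K\rceil+1)+K\Big(4+\log\big(e(1+\sqrt{K/(2\pi)})\big)\Big)<\kappa .$$

In the downlink, the relay sends $\lfloor X_0\rfloor$ to all users, together with one index per user for the fractional part of $2^{d_i}X_0$, with $\sigma=1$. It follows these with the fractional bits of $X_0$ in order of significance. User $i$ needs the first $d_i$ of those bits to form $Y_i$. The additional gain is at most $5+2K<\kappa$.

### 2) From a deterministic code to a Gaussian code

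In the downlink, use superposition coding [14] with power $4^{-d_{k-1}}-4^{-d_k}$ in layer $k$. Users $k,\dots,K$ can decode this layer at any rate below

$$\tfrac12\log\frac{1+4^{d_k-d_{k-1}}}{2}\ \ge\ d_k-d_{k-1}-\tfrac12 .$$

User $i$ can therefore receive the first $N(d_i-\kappa)^++o(N)$ bits of a common string whenever $d_i>\kappa$, and it needs nothing otherwise.

In the uplink, put $\tilde u=(u-\kappa)^+$. Users with $\tilde u_i=0$ are silent. Layer $k$ consists of the field symbols accessible to user $k$ but not to user $k-1$. Each user writes its symbols in that layer in binary, with $\lceil\log K\rceil$ padding bits per symbol, and concatenates them into one integer. The sum of these integers determines the field sums.

For large $p$ and $N$, each such integer can be cut into $N$ digits of $\lceil\tilde u_k-\tilde u_{k-1}\rceil+1$ bits. At each time, concatenate one digit from each layer, again with $\lceil\log K\rceil$ padding bits. User $i$ now holds an integer vector $I_i$ of length $N$, with nonnegative entries below $2^{\tilde u_i+K(\log K+3)}$. It suffices to deliver $\sum_iI_i$.

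Choose a prime $q$ between $2^N$ and $2^{N+1}$, and a uniform linear form $h$ on $\mathbb F_q^N$. User $i$ encodes $h(I_i)$ with a binary code of length $2N$ that corrects any fraction $1/100$ of errors. Such a code exists by the Gilbert–Varshamov bound. At each time, the user places two code bits in binary positions $2i-2$ and $2i-1$ of an integer, which defines a vector $J_i$. It transmits so that

$$2^{u_i}X_i=16\,(4^KI_i+J_i).$$

Since $4+2K+K(\log K+3)\le\kappa$, every input has magnitude at most one.

By rounding $Y_0/16$, the relay obtains

$$4^K\sum_iI_i+\sum_iJ_i+\eta,$$

where $\eta$ is the rounded vector $Z_0/16$. With probability tending to one, $\|\eta\|_1\le N/100$. In that event at most $N/100$ entries are corrupted, so the relay decodes every $J_i$ and every $h(I_i)$. By linearity it then knows $h(\eta)$.

For large $N$, there are fewer than $2^{N/2}$ integer vectors of $\ell_1$ norm at most $N/100$, and they are distinct modulo $q$. Hence $h(\eta)$ identifies $\eta$, except with probability at most $2^{-N/2}$. The relay subtracts $\eta$ and recovers $\sum_iI_i$. ∎
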